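# Separable relaxations for the sum of linear ratios problem: exact exponents up to four ratios per subproblem and a barrier beyond

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Zheng, He, Shi and Yin minimizes a sum of $p$ linear ratios in $n$ variables to accuracy $\epsilon$ with $O((p/\epsilon)^n)$ cells, using a relaxation that separates into one-ratio subproblems. We ask how far the exponent $n$ can be lowered if, on each cell, the objective may be split in any way into subproblems with at most $k$ linear ratios, with new numerators and denominators allowed. The dimension is fixed and the number of ratios is unrestricted. For $k\le4$, the optimal worst-case exponent is exactly $n/k$, even with arbitrary convex cells. For $k\ge5$ and polyhedral cells with a bounded number of facets, it lies between $(n-k)/4$ and $n/4$. With arbitrary convex cells it is still at least $(n-k-2)/16$. The lower bounds concern this class of relaxations, need no complexity assumption, and come from instances with a unique minimizer.

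**Keywords:** sum of linear ratios problem; global optimization; separable relaxation; branch-and-bound; complexity lower bound

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

Sums of linear ratios are among the basic models of fractional programming. They arise in economics and planning [15], and also in geometry and computer vision [1, 9], where there are typically few variables and many ratios. The objective may have many local minima, and the general problem is NP-hard [11].

We consider the problem

$$
\text{(SLRP)}:\quad v=\min_{x\in\chi} f(x),\qquad f(x)=\sum_{i=1}^p r_i(x),\qquad r_i(x)=\frac{d_i^\top x+c_i}{e_i^\top x+g_i},
$$

where $\chi\subset\mathbb R^n$ is a polytope with nonempty interior on which all denominators are positive.

Several algorithms are designed for small $n$ and large $p$. Carlsson and Shi [2] and Kuno and Masaki [9] combined branching in the variable space with linear relaxations. Zheng et al. [17] applied the Charnes–Cooper transformation [3] to every ratio and obtained a relaxation that separates into $p$ linear programs. Their bound on a cell is the sum of the minima of the individual ratios, and their iteration estimate has order $(p/\epsilon)^n$.

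It is natural to keep the separability and enlarge the subproblems slightly. Konno et al. [8] and Konno and Abe [7] gave special methods for sums of two and three ratios. He et al. [6] strengthened fractional relaxations by simultaneous convexification. In stochastic programming, Sandıkçı et al. [14] and Maggioni and Pflug [10] obtained bounds by grouping summands, and Robertson et al. [13] studied when Lagrangian decomposition has second-order convergence. Du and Kearfott [4] and Wechsung et al. [16] related convergence orders to numbers of cells. Second-order bounds give the exponent $n/2$. To our knowledge, the literature does not determine what can be gained by rewriting the objective with other ratios.

In this paper, we allow every such rewriting into subproblems with at most $k$ ratios. Let $\theta(n,k)$ be the best worst-case exponent of $1/\epsilon$ in the number of cells, over instances with any number of ratios, when the cells are polytopes with a bounded number of facets. We prove that

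$$
\theta(n,k)=\frac nk\quad(k\le4),\qquad\qquad \frac{n-k}{4}\le\theta(n,k)\le\frac n4\quad(k\ge5).
$$

Thus four ratios per subproblem divide the exponent of [17] by four in every dimension. With such cells, dividing it by any larger constant requires a number of ratios per subproblem that grows at least linearly with $n$. For arbitrary convex cells, we prove the same equality for $k\le4$ and the weaker barrier $(n-k-2)/16$.

These lower bounds are not bounds on the running time of arbitrary algorithms. For instance, Taylor models of high degree [12] lie outside the class considered here.

Section 2 defines the relaxations and constructs the decomposition. Section 3 gives an algorithm and its complexity. Section 4 presents the examples that prove the lower bounds, and Section 5 concludes.

## 2. Separable relaxation and its construction

Throughout, $U=[-1,1]^n$, the norm $|\cdot|$ is Euclidean, and $\lambda Q$ is the dilate of a centrally symmetric set $Q$ about its center. The positive constants $C$ and $c$ may change from line to line. In this section they depend only on $n$ and $k$.

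**Definition 2.1.** *A $k$-block on a compact convex set $S$ is a sum of at most $k$ ratios of affine functions whose denominators are positive on $S$. For $S\subseteq\chi$, let*

$$
LB_k(S)=\sup\Big\{\sum_j\min_S G_j\ :\ f=\sum_jG_j\text{ on }S,\text{ a finite sum of }k\text{-blocks}\Big\}.
$$

**Definition 2.2.** *An $\epsilon$-certificate is a finite cover of $\chi$ by compact convex sets $S\subseteq\chi$, called cells, with $LB_k(S)\ge v-\epsilon$. Let $N_k^{c}(\epsilon)$ be its least size, and let $N_k(\epsilon)$ be its least size when the cells are simplices. Let $\theta(n,k)$ be the infimum of all $\theta$ such that $N_k(\epsilon)=O(\epsilon^{-\theta})$ for each instance in $n$ variables. Define $\theta^c(n,k)$ in the same way from $N_k^c$.*

When a branch-and-bound algorithm with bounds at most $LB_k$ terminates, its leaves form an $\epsilon$-certificate. Passing to a subset does not decrease $LB_k$, and a polytope with boundedly many facets splits into boundedly many simplices. Hence lower bounds on $N_k$ also apply to rectangular branching and to any other cells with boundedly many facets.

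A constant can be absorbed into a numerator. Therefore, on every cell $S$ of an $\epsilon$-certificate,

$$
f-v+2\epsilon\ \text{ is a finite sum of }k\text{-blocks that are nonnegative on }S. \tag{2.1}
$$

**Remark 2.1.** *The bound of [17] is $\sum_i\min_S r_i\le LB_1(S)$. Lagrangian decomposition with linear multipliers gives at most $LB_2(S)$. More generally, take any linear program in the variables $y_i=1/(e_i^\top x+g_i)$ and $s_i=y_ix$, with objective $\sum_i(d_i^\top s_i+c_iy_i)$, whose constraints are valid on $S$ and involve at most $k$ indices each. By linear programming duality, its value is at most $LB_k(S)$.*

We now construct good decompositions for $k\ge2$. A *load* $\mu$ assigns vectors $a_b\in\mathbb R^n$ to finitely many points $b\in\mathbb R^n$. Its mass is $|\mu|=\sum_b|a_b|$. It defines a sum of ratios, with Taylor polynomial of degree $k-1$, by

$$
F_\mu(u)=\sum_b\frac{a_b^\top u}{1-b^\top u},\qquad TF_\mu(u)=\sum_{s=1}^{k-1}\sum_b(a_b^\top u)(b^\top u)^{s-1}.
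$$

Fix $\lambda\ge1$. If $\mu$ is supported in $\sigma U$ and $n\lambda\sigma\le1/2$, then the geometric series gives

$$
|F_\mu-TF_\mu|\le C\lambda^k\sigma^{k-1}|\mu|\quad\text{on }\lambda U. \tag{2.2}
$$

A load acts on polynomials by $\varphi\mapsto\sum_ba_b^\top\nabla\varphi(b)$. For $\varphi(b)=(b^\top u)^s$, the result is $s$ times the part of degree $s$ of $TF_\mu(u)$. These powers span the forms of degree $s$. Hence $TF_\mu=0$ if and only if $\mu$ annihilates all polynomials of degree at most $k-1$. We call such a load *null*.

Fix distinct nodes $t_1,\dots,t_{k-1}\in[-1,1]$ and the grid $\mathcal G=\{t_1,\dots,t_{k-1}\}^n$.

**Lemma 2.1.** *There is $C_0\ge1$ with the following property. Every null load $\mu$ on $m\ge1$ points of $\sigma U$ is a sum of $O(m)$ null loads, each supported on at most $k$ points of $C_0\sigma U$, with total mass at most $C_0|\mu|$.*

*Proof.* We first show that the null loads with at most $k$ points span all null loads. Every linear functional on loads has the form $\mu\mapsto\sum_ba_b^\top\Phi(b)$ for some map $\Phi:\mathbb R^n\to\mathbb R^n$. Suppose that it vanishes on the null loads with at most $k$ points. It suffices to show that $\Phi$ is the gradient of a polynomial of degree at most $k-1$.

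Take $k$ collinear points and a vector $a$, and place at the points the multiples of $a$ given by the weights of their divided difference. This load is null, because $a^\top\nabla\varphi$ has degree at most $k-2$. So $\Phi$ is a polynomial of degree at most $k-2$ on every line, and hence on $\mathbb R^n$. This settles $k=2$.

For $k\ge3$, let $\gamma(\vartheta)$ be a circle parallel to a coordinate plane, parametrized by angle. Place $\gamma'(\vartheta_l)$ at $\gamma(\vartheta_l)$, where $\vartheta_l=2\pi l/k$ and $1\le l\le k$. For a polynomial field $\Psi$ of degree at most $k-2$, the function $\gamma'^\top\Psi(\gamma)$ is a trigonometric polynomial of degree at most $k-1$. Its sum over the $\vartheta_l$ is therefore $k/(2\pi)$ times the circulation of $\Psi$. It follows that this load is null, and that $\Phi$ has zero circulation on all such circles. By Green's theorem $\partial_i\Phi_j=\partial_j\Phi_i$, as required.

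For the quantitative statement, we may scale the points so that $\sigma=1$. Given a vector $a$ at $b\in U$, replace the first coordinate of $b$ by $t_1,\dots,t_{k-1}$, and distribute $a$ over these points with the Lagrange interpolation weights. The change is a null load with at most $k$ points and mass at most $C|a|$.

Do this for all points and all coordinates in turn. What remains is a null load on $\mathcal G$ of mass at most $C|\mu|$. Such loads form a fixed finite-dimensional space. Decomposing a basis of it by the first part completes the proof. □

The next lemma is where the restriction $k\le4$ enters. It is a polynomial counterpart of the lemma of Fefferman and Phong [5], which writes a nonnegative function with bounded fourth derivatives as a sum of squares.

**Lemma 2.2.** *Let $k\in\{2,3,4\}$. There is $\lambda=\lambda(n)\ge1$ such that every polynomial $P$ of degree at most $k-1$ that is positive on $\lambda U$ is a sum of $O(1)$ polynomials of the form*

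$$
A(u)\,q(w^\top u),\qquad A\text{ affine},\quad\deg q\le k-2, \tag{2.3}
$$

*each of which is nonnegative on $U$.*

*Proof.* For $k=2$, take $A=P$. Let $k\ge3$ and $\lambda\ge2\sqrt n$. The function $P(u)/(n-|u|^2)$ attains a minimum $\kappa>0$ on the open ball $|u|<\sqrt n$, say at $z$. Then $F=P-\kappa(n-|u|^2)$ is nonnegative on $\lambda U$ and vanishes at $z$. The subtracted term is $\sum_j\kappa(1-u_j)(1+u_j)$, which has the required form.

Put $y=u-z$. Since $z$ is an interior minimizer, $F=F_2(y)+F_3(y)$ with $F_s$ homogeneous of degree $s$. Evaluating at $\pm y$ with $|y|=\lambda/2$ and using homogeneity gives

$$
|F_3(y)|\le\frac{2}{\lambda}|y|\,F_2(y)\qquad(y\in\mathbb R^n). \tag{2.4}
$$

Rotate $y$ so that $F_2=\sum_jm_j^2y_j^2$ with $m_1\ge\dots\ge m_n\ge0$. If $k=3$, then $F_3=0$ and we are done.

Let $k=4$, and let $\gamma_{ijl}$ be the coefficient of $y_iy_jy_l$ in $F_3$, where $i\le j\le l$. We claim that $|\gamma_{ijl}|\le Cm_im_j/\lambda$. We may assume $m_n>0$, since increasing all $m_r$ slightly preserves (2.4) and we can then pass to the limit. On the box $|y_r|\le\min\{1,m_j/m_r\}$, inequality (2.4) gives $|F_3|\le Cm_j^2/\lambda$. Rescaling this box to $U$ gives $|\gamma_{ijl}|\,m_j/m_i\le Cm_j^2/\lambda$, which is the claim.

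With $\zeta_j=m_jy_j$, we thus have $F_3=\sum_{i\le j}\zeta_i\zeta_jL_{ij}(y)$ for linear forms $L_{ij}$ with coefficients at most $C/\lambda$ in absolute value. Therefore

$$
F=\sum_{i\le j}\sum_{\pm}\Big(\frac1{2n+2}\pm\frac{L_{ij}(y)}4\Big)(\zeta_i\pm\zeta_j)^2 .
$$

On $U$ we have $|y|\le2\sqrt n$, so the affine factors are positive once $\lambda$ is large enough. □

**Theorem 2.1.** *Let $k\in\{2,3,4\}$, and let $\lambda$ be as in Lemma 2.2. There is $\tau_0>0$ such that, for every load $\mu$ on at most $p$ points of $\tau U$ with $\tau\le\tau_0$, the function $F_\mu$ is a sum of $O(p+\log(1/\tau))$ $k$-blocks $G_j$ on $U$ with*

$$
\sum_j\min_UG_j\ \ge\ \min_{\lambda U}TF_\mu-C\tau^{k-1}|\mu|.
$$

*Proof.* Take $\tau_0=1/(2n\lambda C_0)$ and assume $\mu\ne0$. Put

$$
P=TF_\mu,\qquad W=\tau^{k-1}|\mu|,\qquad t=\min_{\lambda U}P-W.
$$

By the *cost* of a decomposition into $k$-blocks we mean the sum of their maximum norms on $U$. By Lemma 2.1 and (2.2), if $\omega$ is a null load in $\sigma U$ with $\sigma\le\tau$, then $F_\omega$ has a decomposition with

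$$
\text{cost}\le C\sigma^{k-1}|\omega|. \tag{2.5}
$$

First, we move the support of $\mu$ toward the origin. A polynomial of degree at most $k-1$ whose gradient vanishes on $\mathcal G$ is constant. By a dimension count, every polynomial of degree at most $k-1$ without constant term is therefore $TF_\nu$ for a load $\nu$ on $\mathcal G$, which can be chosen to depend linearly on the polynomial.

Apply this to the part of degree $s$ of $P$, whose coefficients are $O(\tau^{s-1}|\mu|)$. Multiply the points by $\sigma\le\tau$ and the vectors by $\sigma^{1-s}$, and sum over $s$. We obtain a load $\nu_\sigma$ on $\sigma\mathcal G$ with

$$
TF_{\nu_\sigma}=P,\qquad|\nu_\sigma|\le C(\tau/\sigma)^{k-2}|\mu|.
$$

Let $\sigma_j=2^{-j}\tau$. By (2.5), the null load $\mu-\nu_\tau$ costs at most $CW$, and $\nu_{\sigma_j}-\nu_{\sigma_{j+1}}$ costs at most $C2^{-j}W$. From now on, let $\sigma$ be the first $\sigma_j$ with $\sigma_j\le\tau^{k-1}$. Then $F_{\mu-\nu_\sigma}$ is a sum of $O(p+\log(1/\tau))$ blocks of total cost at most $CW$.

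Second, write $P-t=\sum_rP_r$ by Lemma 2.2. Since $0\le P_r\le P-t\le C|\mu|$ on $U$, the coefficients of each $P_r$ are $O(|\mu|)$. Normalize $|w|=1$ in its representation (2.3). In bounded degree, the norm of a product is comparable to the product of the norms. Expanding (2.3) therefore gives

$$
P_r(u)=P_r(0)+\sum_{s=0}^{k-2}(\alpha_s^\top u)(w^\top u)^s,\qquad|\alpha_s|\le C|\mu|.
$$

Solve the Vandermonde system $\sum_{l=1}^{k-1}(\sigma t_l)^sa_l=\alpha_s$, $0\le s\le k-2$, and let $\omega_r$ place $a_l$ at $\sigma t_lw$. Then $|\omega_r|\le C\sigma^{2-k}|\mu|$, and the block $G_r=P_r(0)+F_{\omega_r}$ has Taylor polynomial $P_r$. By (2.2),

$$
G_r\ge P_r-C\sigma|\mu|\ge-CW\quad\text{on }U.
$$

Finally, $\omega=\nu_\sigma-\sum_r\omega_r$ is a null load on $O(1)$ points of $\sigma U$, and it costs at most $CW$ by (2.5). Since $\sum_rP_r(0)=-t$, we have

$$
F_\mu=t+\sum_rG_r+F_{\mu-\nu_\sigma}+F_\omega ,
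$$

which is the required decomposition. □

## 3. Algorithm and its theoretical analysis

In this section $k\le4$. Let $M$ bound the coefficients of the ratios and the reciprocals of their denominators on $\chi$. Constants may depend on $\chi$ and $M$, but not on $p$ or $\epsilon$.

### 3.1. Subdivision rule

Theorem 2.1 uses the objective on a dilate of the cell, so cells must become thin near the boundary. We use a covering of Whitney type. For an $n$-simplex $\Delta$ with barycentric coordinates $\beta_0,\dots,\beta_n$, let $\Delta(\eta)=\{x:\beta_j(x)\ge\eta\text{ for all }j\}$.

**Lemma 3.1.** *Let $\lambda\ge1$ and $h,\eta\in(0,1/2]$. Then $\Delta(\eta)$ is covered by at most $C(1/h+\log(1/\eta))^n$ parallelepipeds $Q$ with $\lambda Q\subseteq\Delta$ and $\operatorname{diam}Q\le nh\operatorname{diam}\Delta$. Here $C$ depends only on $n$ and $\lambda$.*

*Proof.* Let $\gamma=1/(\lambda(n+1))$. Cover $[\eta,1]$ by consecutive intervals $[s,s+\min\{h,\gamma s\}]$. Their number is $O(1/h+\log(1/\eta))$.

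For each $i$, use the $\beta_j$ with $j\ne i$ as affine coordinates. Keep those products $Q$ of intervals that contain a point $x\in\Delta(\eta)$ with $\beta_i(x)\ge1/(n+1)$. These sets cover $\Delta(\eta)$ and satisfy the diameter bound.

On $\lambda Q$, each $\beta_j$ with $j\ne i$ differs from $\beta_j(x)$ by at most $\lambda\gamma\beta_j(x)$. Consequently $\beta_i$ differs from $\beta_i(x)$ by at most $\lambda\gamma=1/(n+1)$. All barycentric coordinates thus remain nonnegative. □

### 3.2. Algorithm

**Step 0:** Triangulate $\chi$. Set $h=h_0$, a sufficiently small constant depending on $\chi$ and $M$.

**Step 1:** Set $\eta=h^k$. Enlarge each simplex $\Delta$ of the triangulation about its barycenter to the simplex $\Delta^+$ with $\Delta^+(\eta)=\Delta$. Apply Lemma 3.1 to $\Delta^+$, with $\lambda$ from Lemma 2.2. This covers $\Delta$ by parallelepipeds $Q=z+BU$. The cells are the sets $Q\cap\Delta$.

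**Step 2:** If $k=1$, take the $p$ ratios as blocks and let $x_Q$ be any point of the cell. If $k\ge2$, write $f(z+Bu)=f(z)+F_\mu(u)$, where $\mu$ places

$$
a_i=B^\top\nabla r_i(z)\quad\text{at}\quad b_i=-\frac{B^\top e_i}{e_i^\top z+g_i},\qquad i=1,\dots,p,
$$

and decompose it by Theorem 2.1. Let $u^*$ minimize $TF_\mu$ over $\lambda U$, and let $x_Q$ be the image of $z+Bu^*$ under the homothety from $\Delta^+$ to $\Delta$. In both cases, minimize each block over the cell, and let $LB_Q$ be the sum of the minima.

**Step 3:** If $\min_Qf(x_Q)-\min_QLB_Q\le\epsilon$, return the best $x_Q$. Otherwise, halve $h$ and go to Step 1.

### 3.3. Computational complexity analysis

**Theorem 3.1.** *Let $k\le4$ and $0<\epsilon\le1$. The algorithm returns an $\epsilon$-optimal solution after examining $O((p/\epsilon)^{n/k})$ cells. The bound on each cell separates into $O(p+\log(1/\epsilon))$ subproblems, each with at most $k$ ratios and $3n+1$ linear constraints. In particular, $\theta(n,k)\le n/k$.*

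*Proof.* For small $h_0$, all denominators are at least $1/(2M)$ on every $\Delta^+$, so each ratio has a bounded gradient there. We claim that

$$
f(x_Q)-LB_Q\le Cph^k. \tag{3.1}
$$

For $k=1$, this follows from the diameter bound.

For $k\ge2$, we have $\|B\|\le Ch$. Thus $\mu$ is supported in $\tau U$ with $\tau=Ch\le\tau_0$, and $|\mu|\le Cph$. Theorem 2.1 and (2.2) give

$$
LB_Q\ge f(z)+TF_\mu(u^*)-Cph^k\ge f(z+Bu^*)-Cph^k .
$$

The point $z+Bu^*$ lies in $\Delta^+$, and the homothety moves it by at most $C\eta=Ch^k$. This proves (3.1).

The algorithm therefore stops with $h\ge c(\epsilon/p)^{1/k}$. Since $\min_QLB_Q\le v$ and every $x_Q$ is feasible, the output is $\epsilon$-optimal and the last cells form an $\epsilon$-certificate. A round has $O(h^{-n})$ cells by Lemma 3.1, and the sum over the rounds is geometric. The number of blocks follows from Theorem 2.1. □

**Remark 3.1.** *For $k\ge2$ the subproblems are nonconvex, but their numbers of variables, ratios and constraints do not depend on $p$ or $\epsilon$. The algorithm serves to attain the exponent. We make no claim about its practical efficiency.*

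## 4. Worst-case examples and comparisons

Each example below has the origin as its unique minimizer, with $v=0$. A translation places it in the positive orthant, as required in [17]. Constants may depend on the example and on $k$, but not on $\epsilon$, the cells or the decompositions. We always take $\epsilon$ sufficiently small.

### 4.1. The exponent $n/k$ cannot be improved

The auxiliary denominators in a decomposition may be numerous and may nearly coincide. The following estimate is uniform over all of them.

**Lemma 4.1.** *Let $k,R\ge1$ be integers, $|e|=1$ and $0<h\le1/2$. Suppose that the denominators of $f$ are positive on $z+[-1,1]e$, and that $f-t$ is a finite sum of nonnegative $k$-blocks on $z+[-2h,2h]e$. Then*

$$
h^k\,|\partial_e^Rf(z)|\le C\max_{|s|\le h}\big(f(z+se)-t\big),
$$

*where $C$ depends only on $k$ and $R$.*

*Proof.* Put $x=z+hue$ with $u\in[-2,2]$. Every ratio that occurs is a constant plus a multiple of $u/(1-bu)$, with $|b|\le1/2$. For the ratios of $f$ we have $|b|\le h$.

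Fix a smooth, compactly supported $\Psi$ with $\Psi(s)=s^{R-1}$ on $[-1,1]$, and let $\Phi(b)=h^{k-1}\Psi(b/h)$. The derivatives of $\Phi$ of order at most $k-1$ are bounded independently of $h$. The functions $1$ and $u/(1-bu)$, $|b|\le1/2$, are linearly independent. We can therefore define a linear functional on their span by

$$
L(1)=0,\qquad L\Big(\frac u{1-bu}\Big)=\Phi(b).
$$

Consider a block $G=a_0+\sum_la_lu/(1-b_lu)$, with equal $b_l$ merged. By Newton's formula, the polynomial interpolating $\Phi$ at the $b_l$ has degree at most $k-1$ and bounded coefficients. Since $\sum_la_lb_l^{\,j}=G^{(j+1)}(0)/(j+1)!$, we obtain

$$
|L(G)|\le C\max_{1\le j\le k}|G^{(j)}(0)|\le C\int_{-1}^1|G|\,du .
$$

The last inequality follows from the equivalence of norms on polynomials of degree at most $k$, because $G\prod_l(1-b_lu)$ is such a polynomial and each factor $1-b_lu$ lies in $[1/2,3/2]$ on $[-1,1]$.

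The blocks are nonnegative, so summation gives $|L(f)|\le C\int_{-1}^1(f-t)\,du$. On the other hand, $\Phi(b)=h^{k-R}b^{R-1}$ for $|b|\le h$. Hence $L(f)$ is $h^{k-R}$ times the coefficient of $u^R$ in $f(z+hue)$, that is, $L(f)=h^k\partial_e^Rf(z)/R!$. □

**Example 1.** Let $R>k$ be even, $\chi=U$, and

$$
f(x)=\sum_{j=1}^n\psi(x_j),\qquad\psi(s)=s^R\prod_{l=1}^R\Big(1-\frac s{l+2}\Big)^{-1}.
$$

By partial fractions, $f$ is a sum of $p=nR$ linear ratios.

**Theorem 4.1.** *For every $k\ge1$, Example 1 satisfies $N_k^c(\epsilon)\ge c\,\epsilon^{-n(1/k-1/R)}$.*

*Proof.* Let $\rho=\epsilon^{1/R}$. On $\rho U$ we have $f\le C\epsilon$. Since $\psi^{(R)}(0)=R!$ and $R$ is even, we also have $\partial_e^Rf\ge c$ there for every unit vector $e$.

Let $S$ be a cell, and let $4h>0$ be the diameter of $S\cap\rho U$. Apply (2.1) and Lemma 4.1 to a segment realizing this diameter. This gives $h^k\le C\epsilon$. Each cell thus covers a volume of at most $C\epsilon^{n/k}$ in $\rho U$, whose volume is $2^n\epsilon^{n/R}$. □

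### 4.2. A barrier beyond four ratios

Theorem 4.1 leaves room for the exponent $n/k$ for all $k$. We now show that this fails in high dimension. The reason is that a nonnegative block cannot be small along a curved hypersurface in $\mathbb R^k$ unless it is small on a whole neighborhood.

Let $D=\{(w,t)\in\mathbb R^{k-1}\times\mathbb R:|w|\le1,\ |t|\le1\}$.

**Lemma 4.2.** *Let $k\ge2$, and let $q$ be a nondegenerate quadratic form on $\mathbb R^{k-1}$ with $|q(w)|\le|w|^2$. There is $C$, depending only on $k$ and $q$, such that every finite sum $F$ of nonnegative $k$-blocks on $2D$ satisfies*

$$
\max_DF\le C\max_{|w|\le1/2}F(w,q(w)).
$$

*Proof.* Let $I(G)=\int_{|w|\le1/2}G(w,q(w))\,dw$. It suffices to prove $\max_DG\le C\,I(G)$ for one nonnegative block $G$, and then to sum.

Write $G=\sum_{l=1}^ka_l/\ell_l$ with $\ell_l(0)=1$. Positivity on $2D$ gives $1/2\le\ell_l\le3/2$ on $D$. We may therefore replace $G$ by its numerator $N=\sum_la_l\prod_{j\ne l}\ell_j$.

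Regard the $a_l$ and $\ell_l$ as linear forms in $(x_0,w,t)\in\mathbb R^{k+1}$, and let $\widehat N$ be the homogenization of $N$ of degree $k$. The $k$ forms $\ell_l$ vanish at a common unit vector $o$, so $\partial_o^2\widehat N=0$.

Consider the polynomials $N$ of degree at most $k$ such that $N\ge0$ on $D$, $\max_DN=1$, and $\partial_o^2\widehat N=0$ for some unit vector $o$. They form a compact set. It remains to show that $I$ does not vanish on this set.

Suppose $I(N)=0$. Then $N$ vanishes on $\Sigma=\{(w,q(w)):|w|<1/2\}$, which lies in the interior of $D$. By nonnegativity, both $\widehat N$ and its gradient vanish on the cone over $\Sigma$. Since $\widehat N$ is affine along $o$, it vanishes on every line with direction $o$ through this cone.

The cone is an open part of the nondegenerate quadric $tx_0-q(w)=0$. The linear form $\partial_o(tx_0-q(w))$ is nonzero, and $\Sigma$ lies in no hyperplane. Hence $o$ is transversal to the cone at some point, and the lines fill an open set. Thus $N=0$, a contradiction. □

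**Example 2.** Write $x=(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $q_0$ be a quadratic form, put $\phi(x)=y-q_0(\xi)$, and let $R\ge6$ be even.

The Taylor coefficients of $1/(1-b^\top x)$ are nonzero multiples of the distinct monomials in $b$. Hence the Taylor polynomials of degree $R$ of these functions span all polynomials of degree at most $R$. So there is a sum $f$ of at most $\binom{n+R}{n}$ linear ratios with

$$
f(x)=\phi(x)^2+|x|^R+O(|x|^{R+1}).
$$

Let $\chi$ be a cube about the origin on which the denominators are positive and $\phi^2+|x|^R/2\le f\le\phi^2+2|x|^R$.

With $\rho=\epsilon^{1/R}$, we have $\phi^2\le f\le\phi^2+C\epsilon$ on $\rho U$. We use the example through the following lemma.

**Lemma 4.3.** *In Example 2, let $S\subseteq\rho U$ be contained in a cell of an $\epsilon$-certificate, and let $q$ be as in Lemma 4.2. Let $\pi:2D\to S$ be an affine map divided by an affine function $J$ with $1/2\le J\le3/2$. If*

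$$
\phi(\pi(w,t))=H^2\,(t-q(w))/J^2
$$

*for some $H>0$, then $H\le C\epsilon^{1/4}$.*

*Proof.* Composition with $\pi$ takes linear ratios to linear ratios and preserves positivity of denominators. By (2.1), Lemma 4.2 applies to $F=(f+2\epsilon)\circ\pi$. We have $F\le C\epsilon$ on the graph of $q$, whereas $F(0,1)\ge cH^4$. □

**Theorem 4.2.** *Let $2\le k<n$ and $q_0(\xi)=|\xi|^2$. Then Example 2 satisfies*

$$
N_k(\epsilon)\ge c\,\frac{\epsilon^{-(n-k)(1/4-1/R)}}{\log^n(1/\epsilon)}.
$$

*Proof.* Take a certificate with $N$ simplices. Intersect them with $\rho U$ and triangulate. This covers $\rho U$ by at most $CN$ full-dimensional simplices $S$, each contained in a cell. They cover the surface $\Gamma=\{(\xi,|\xi|^2):|\xi|\le\rho\}$.

Let $Q$ be a parallelepiped that meets $\Gamma$ and satisfies $3Q\subseteq S$. Let $Z$ be the projection of $Q\cap\Gamma$ to the $\xi$-space. We claim that

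$$
\operatorname{vol}_{n-1}Z\le C\rho^{k-1}\epsilon^{(n-k)/4}. \tag{4.1}
$$

Choose $\xi_0\in Z$. For $j=1,\dots,k$, choose $\xi_j\in Z$ at the largest distance $h_j$ from the affine hull of $\xi_0,\dots,\xi_{j-1}$. Then $h_1\ge\dots\ge h_k$, and $Z$ lies within $h_k$ of a flat of dimension $k-1$. It suffices to show that $h_k\le C\epsilon^{1/4}$, and we may assume $h_k>0$.

Let $\Pi$ be the affine hull of $\xi_0,\dots,\xi_k$. In the Gram–Schmidt basis, the vectors $\xi_j-\xi_0$ are the columns of a triangular matrix. Its $i$th row has diagonal entry $h_i$ and no entry larger in absolute value, so its inverse has norm at most $C/h_k$. Hence the convex hull of the points $\xi_0\pm(\xi_j-\xi_0)$ contains the ball of radius $ch_k$ about $\xi_0$ in $\Pi$.

Lift $\Pi$ by the affine map that sends each $\xi_j$ to $(\xi_j,|\xi_j|^2)$. The lifted ball lies in $Q+(Q-Q)=3Q\subseteq S$. On the lifted flat,

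$$
\phi=r^2-|\xi-\xi_c|^2
$$

for some $\xi_c\in\Pi$. This function vanishes at every $\xi_j$, so $r\ge h_k/2$.

Let $e=(\xi_c-\xi_0)/r$, and identify $\mathbb R^{k-1}$ with the directions in $\Pi$ orthogonal to $e$. For $0<H\le r$ and $(w,t)\in2D$, set

$$
J=1+\frac{H^2t}{4r^2},\qquad\xi=\xi_0+\frac1J\Big(Hw+\frac{H^2t}{2r}\,e\Big).
$$

Then $1/2\le J\le3/2$ and $|\xi-\xi_0|\le6H$. At the lifted point,

$$
\phi=2r\,e^\top(\xi-\xi_0)-|\xi-\xi_0|^2=H^2(t-|w|^2)/J^2 .
$$

Lemma 4.3 applies with $H$ a small constant multiple of $h_k$. This proves (4.1).

Now apply Lemma 3.1 to each $S$ with $\lambda=3$, $h=1/2$ and $\eta=\epsilon^n$. It covers $S(\eta)$ by $O(\log^n(1/\epsilon))$ parallelepipeds to which (4.1) applies.

The rest of $S$ lies within distance $\eta$ of its $n+1$ facet hyperplanes. The part of $\Gamma$ near one of them projects into a set

$$
\{\xi:|\xi|\le1,\ |\alpha_0+\alpha^\top\xi+\alpha_n|\xi|^2|\le\eta\},\qquad|\alpha|^2+\alpha_n^2=1 .
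$$

In some coordinate, the expression is a polynomial of degree at most two with a nonconstant coefficient of size at least $c$. By Fubini's theorem, this set has volume $O(\sqrt\eta)$, which is dominated by the right side of (4.1).

The projection of $\Gamma$ has volume $c\rho^{n-1}$. Therefore

$$
\rho^{n-1}\le CN\log^n(1/\epsilon)\,\rho^{k-1}\epsilon^{(n-k)/4},
$$

and the theorem follows. □

### 4.3. Arbitrary convex cells

The preceding proof uses the bounded number of facets. For general convex cells, a saddle surface gives a barrier with a smaller constant.

**Theorem 4.3.** *Let $k\ge2$ and $n\ge k+3$. For a suitable $q_0$, Example 2 satisfies*

$$
N_k^c(\epsilon)\ge c\,\epsilon^{-\frac{n-k-2}{4}\left(\frac14-\frac1R\right)}.
$$

*Proof.* Let $m=\lfloor(n-1)/2\rfloor$, $s=\lceil(k+1)/2\rceil$ and $d=\lceil(m+s)/2\rceil$. Then $s\le d\le m$. Take $q_0=\xi'^\top\xi''$ with $\xi',\xi''\in\mathbb R^m$. If $n$ is even, one coordinate of $\xi$ is left over, and we keep it equal to zero below.

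For a cell $S$, let $Z$ be the set of pairs with $|\xi'|,|\xi''|\le\rho$ whose lift $(\xi',\xi'',\xi'^\top\xi'')$ lies in $S$. The lift lies in $\rho U$ and is affine in each argument. So the sections of $Z$ with either argument fixed are convex. Given $H>0$, call a point of a section $K$ *deep* if it is the center of a $d$-dimensional ball of radius $H$ contained in $K$.

Suppose that $K$ has positive volume, and let $E$ be its John ellipsoid, so that $E\subseteq K\subseteq mE$. Shrink $K$ about the center of $E$ by the factor $1-1/(4m)$. The result has at least three quarters of the volume of $K$, and each of its points is the center of a translate of $\frac1{4m}E$ inside $K$. If the $d$th largest semiaxis of $E$ is at least $4mH$, all these points are deep. Otherwise, $\operatorname{vol}K\le C\rho^{d-1}H^{m-d+1}$.

In all cases, the points of $K$ that are not deep have volume at most $\frac14\operatorname{vol}K+C\rho^{d-1}H^{m-d+1}$. By Fubini's theorem, either

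$$
\operatorname{vol}Z\le C\rho^{m+d-1}H^{m-d+1}, \tag{4.2}
$$

or some point $(\xi',\xi'')\in Z$ is deep in both of its sections.

In the second case, the direction spaces of the two balls share a subspace of dimension $s\le2d-m$, which we identify with $\mathbb R^s$. Let $\alpha,\beta\in\mathbb R^s$ have norm at most $H/2$. The midpoint of the lifts of $(\xi'+2\alpha,\xi'')$ and $(\xi',\xi''+2\beta)$ lies in $S\cap\rho U$. It depends affinely on $(\alpha,\beta)$, and $\phi=-\alpha^\top\beta$ there.

Since $2s-2\ge k-1$, we can embed $\mathbb R^{k-1}$ isometrically in the space of the coordinates $\alpha_j,\beta_j$ with $j\ge2$ so that $\sum_{j\ge2}\alpha_j\beta_j$ restricts to a fixed nondegenerate form $q$. Set these coordinates equal to $Hw/8$, and set $\alpha_1=Ht/8$ and $\beta_1=-H/8$. This maps $2D$ affinely into $S\cap\rho U$, with $\phi=(H/8)^2(t-q(w))$. Lemma 4.3 gives $H\le C\epsilon^{1/4}$.

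Hence (4.2) holds for every cell when $H$ is a sufficiently large constant multiple of $\epsilon^{1/4}$. The sets $Z$ cover a set of volume $c\rho^{2m}$, so there are at least $c(\rho\epsilon^{-1/4})^{m-d+1}$ cells. Finally,

$$
m-d+1\ge\frac{m-s+1}{2}\ge\frac{n-k-2}{4},
$$

which completes the proof. □

### 4.4. Comparison of the exponents

**Theorem 4.4.** *For every $n\ge1$ and $k\le4$, we have $\theta(n,k)=\theta^c(n,k)=n/k$. For $k\ge5$,*

$$
\max\Big\{\frac nk,\frac{n-k}4\Big\}\le\theta(n,k)\le\frac n4,\qquad\max\Big\{\frac nk,\frac{n-k-2}{16}\Big\}\le\theta^c(n,k)\le\frac n4 .
$$

*In particular, $\lim_{n\to\infty}\theta(n,k)/n=1/\min\{k,4\}$ for each fixed $k$.*

*Proof.* We have $\theta^c\le\theta$, and both are nonincreasing in $k$. The upper bounds follow from Theorem 3.1. The lower bounds, where positive, follow from Theorems 4.1–4.3 by letting $R\to\infty$. □

Table 1 illustrates how little is gained after the fourth ratio in high dimension.

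**Table 1.** The exponent $\theta(n,k)$ for cells with boundedly many facets. The case $k=1$ contains the relaxation of [17].

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $n=2$ | $2$ | $1$ | $2/3$ | $1/2$ | $[2/5,\ 1/2]$ | $[1/5,\ 1/2]$ |
| $n=120$ | $120$ | $60$ | $40$ | $30$ | $[28.75,\ 30]$ | $[27.5,\ 30]$ |

**Remark 4.1.** *Repeating every ratio of an example $j$ times multiplies $f$ and $LB_k$ by $j$ and leaves $M$ unchanged. The lower bounds therefore hold along these families with $p/\epsilon$ in place of $1/\epsilon$. So the exponent of $p$ in the cell count of Theorem 3.1 is also optimal.*

## 5. Conclusions

We studied relaxations of the problem (SLRP) that separate into subproblems with at most $k$ linear ratios. For $k\le4$, auxiliary denominators reduce the exponent $n$ of [17] to $n/k$, and no choice of decomposition or convex cells does better in the worst case. For cells with boundedly many facets, a larger $k$ can lower the exponent by at most $k/4$ more. The exact value of $\theta(n,k)$ for $k\ge5$ is not determined here. It also remains open whether curved convex cells can lower the limiting constant $1/4$, which by Theorem 4.3 cannot fall below $1/16$.
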